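# The Price of a Frozen Base: Tight Lower Bounds for Federated Learning with Heterogeneous Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedHL keeps a full-rank model on the server while clients train Low-Rank Adaptation (LoRA) modules of different ranks on a frozen base. We determine how fast any method of this kind can be. Consider a $d\times k$ layer with $d\le k$, and clients of ranks $r_i\ge2$ that share a quadratic loss with condition number $\kappa$. The optimal number of gradient steps to reach accuracy $\epsilon$ is
$$\Theta\Big(\max\Big\{1,\frac{d^2}{\sum_i r_i^2}\Big\}\sqrt\kappa\,\log\frac1\epsilon\Big).$$
The lower bound covers all adaptive randomized methods of finite precision, for $\kappa$ above a constant, $\epsilon\le\kappa^{-2}$ and sufficiently large layers. If clients may merge updates into the base, the tight bound has $d/\sum_i r_i$ in place of $d^2/\sum_i r_i^2$. For $N\le d/r$ clients of rank $r$, freezing the base therefore costs a factor $d/r$, however the server aggregates. A further lower bound, with no condition on ranks, aspect ratio or precision, shows that $d^2/(16\sum_i r_i^2)$ steps are needed even for constant accuracy at $\kappa=2$.

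## I. Introduction

LoRA [1] makes federated fine-tuning of large models affordable, since each client trains and transmits only two thin matrices. Clients have different resources, so their ranks differ, and much work concerns how the server should combine such updates [2]–[5].

FedHL, due to Peng et al. [5], stores a full-rank model on the server. It sends each client a truncated singular value decomposition (SVD) and adds the local increments to the stored model, with weights chosen from the truncation errors. Theorem 2 of [5] states that the full-rank model approaches stationarity at rate $\mathcal O(1/\sqrt T)$. The layer size and the ranks enter that bound only through the truncation errors.

In this design the server optimizes a matrix that no client can load, using gradients of which each client reports only a small part. FLoRA [4] shares the second restriction but avoids the first, because its clients merge the aggregate into their base weights. We ask whether a full-rank server can substitute for merging, and which function of the client ranks governs the best achievable speed. Our contributions are as follows.

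- We prove that frozen-base methods need $\Omega\big((d^2/\sum_i r_i^2)\sqrt\kappa\log(1/\epsilon)\big)$ steps. The costs of low rank and of ill-conditioning multiply, and neither server memory nor reweighting separates them.
- We match this bound with an aggregation rule that removes truncation drift exactly on quadratics.
- We prove the corresponding tight bound for methods that merge. Merging makes the *sum* of the ranks the relevant resource, whereas a frozen base makes it the *sum of their squares*.

Section II reviews earlier work and Section III fixes the model. Section IV explains the obstacle and gives the algorithm. Section V states the theorems, Section VI evaluates them on the rank configurations of [5], and Section VII concludes. The proofs occupy Sections VIII–X.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $\mathbb M$, $n$ | $\mathbb R^{d\times k}$ with $d\le k$, and its dimension $dk$ |
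| $N$, $r_i$ | number of clients, and rank of client $i$ (at most $d$) |
| $T$ | total number of gradient steps per client |
| $\Lambda_1$ | $\max\{1,\ d/\sum_i r_i\}$ |
| $\Lambda_2$ | $\max\{1,\ d^2/\sum_i r_i^2\}$ |
| $T_\nu$ | $\Lambda_\nu\sqrt\kappa\log(1/\epsilon)$, for $\nu=1,2$ |

## II. Related Works

### A. LoRA for Federated Learning

Zero-padding [2], FlexLoRA [3] and FedHL [5] keep the base frozen. FLoRA [4] and the centralized method ReLoRA [6] modify it. Wu et al. [7] analyze rank collapse under rank-agnostic averaging. Peng, Yu, Li and Yang [8] bound the progress of one round of averaged low-rank contributions on isotropic quadratics. These negative results concern particular forms of aggregation or a single round, while ours allow arbitrary servers and many rounds.

### B. Query Lower Bounds for Quadratics

With full gradients, the complexity $\Theta(\sqrt\kappa\log(1/\epsilon))$ is classical for deterministic methods [9]. For randomized methods, lower bounds were developed in [10], [11], and the tight bound follows from Dereziński, Epperly and Meyer [12] and Shamir [13]. Our results multiply that bound by $\Lambda_2$ or $\Lambda_1$ for LoRA gradients.

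Products of a compression ratio and $\sqrt\kappa$ appear in [14], where the compressor is adversarial and the algorithms obey a zero-respecting or span restriction. Here the algorithm chooses its own measurements and has no such restriction.

Meyer, Swartworth and Woodruff [15] study Kronecker-structured matrix-vector queries. They prove bounds exponential in the tensor order for trace and norm estimation, assuming well-conditioned queries. Our precision assumption plays a related role but permits exponentially ill-conditioned queries.

We use three known ideas: sampling a Gaussian matrix as it is queried [11], [16], rearranging a tensor as a Kronecker product [17], and writing a semicircular operator as a shift plus its adjoint [18]. The new step shows that information from earlier rounds cannot be used to shorten later ones (Lemma 3). We know of no earlier tight bound for either LoRA model.

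## III. Preliminaries

### A. Low-Rank Adaptation

Let $f(W)$ be the loss when $W\in\mathbb M$ is added to the pre-trained weights. Unmarked norms are Euclidean (Frobenius), and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the operator and nuclear norms.

In a *call*, client $i$ takes $B\in\mathbb R^{d\times r_i}$ and $A\in\mathbb R^{r_i\times k}$. It returns the loss and the two factor gradients,
$$f(X),\qquad \nabla f(X)A^\top,\qquad B^\top\nabla f(X).\tag{1}$$
In a *frozen-base* call, $X=BA$. In a *merging* call, $X=W+BA$ for any $W\in\mathbb M$ that the method chooses.

### B. Federated Methods

In a *step*, every client makes one call. A *method* chooses these calls as measurable functions of a random seed and all replies from earlier steps. It is defined for every possible sequence of replies. After $T$ steps it outputs $\hat W\in\mathbb M$, of any rank.

Communication, memory and server computation are free. A round of $K$ local updates counts as $K$ steps. In particular, Algorithm 1 of [5] is a frozen-base method, for any aggregation weights and any local optimizer based on (1).

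### C. Gaussian Facts

We use the following standard facts [19], [20].

**(G1)** Suppose linear functionals of $\xi\sim\mathcal N(0,vI)$ are observed, each chosen from the earlier outcomes, and let $\mathcal O$ be their span. Given the outcomes, $P_{\mathcal O}\xi$ is known and $P_{\mathcal O}^\perp\xi\sim\mathcal N(0,vP_{\mathcal O}^\perp)$. This follows by induction on the number of observations.

**(G2)** An $m\times m'$ standard Gaussian matrix has expected operator norm at most $\sqrt m+\sqrt{m'}$. By Jensen's inequality, this persists when a fixed set of entries is replaced by zeros.

**(G3)** An $\ell$-Lipschitz function $F$ of $\mathcal N(0,vI)$ has variance at most $\ell^2v$, and $\Pr(F\le\mathbb EF-s)\le e^{-s^2/(2\ell^2v)}$.

**(G4)** Let $\mathcal Z\sim\mathcal N(0,\frac2nI)$ on the Euclidean space of self-adjoint operators on $\mathbb M$. This is the Gaussian orthogonal ensemble (GOE), and $\Pr(\|\mathcal Z\|_{\rm op}>2+s)\le2e^{-ns^2/4}$.

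## IV. Federated Learning on a Frozen Base

### A. A Full-Rank Baseline Does Not Ensure Convergence

Theorem 2 of [5] does not hold as stated. Take one client of rank one, $f(W)=\frac12\|W-\operatorname{diag}(2,0)\|^2$, and $W_0=\operatorname{diag}(2,1)$. The client receives the minimizer and does not move, so $W_t=W_0$ for all $t$. The gradient norm and the truncation error both stay equal to one, while the stated bound tends to zero. The gap is in Lemma 1 of [5], whose proof discards a term $\frac12\mathbb E\|\nabla f(V_{t+1})\|^2$.

This example concerns one aggregation rule. To limit all rules, we examine what a call reveals.

### B. What a Call Measures

The factor gradients in (1) are equivalent to the numbers $\langle Y,\nabla f(X)\rangle$ for $Y$ in
$$\mathcal T=\{BA'+B'A:\ A'\in\mathbb R^{r_i\times k},\ B'\in\mathbb R^{d\times r_i}\}.$$
This subspace contains $BA$, has dimension at most $2r_ik$, and consists of matrices of rank at most $2r_i$. For a quadratic with Hessian $\mathcal H$, a call thus measures $\langle Y,\mathcal HX\rangle=\langle\mathcal H,Y\otimes X\rangle$.

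The Kronecker product identifies $\mathbb M\otimes\mathbb M$ isometrically with the $d^2\times k^2$ matrices. *Ranks and singular values of tensors always refer to this identification.* The singular values of $Y\otimes X$ are the products of those of $Y$ and $X$. A frozen-base call therefore measures only tensors of rank at most $2r_i^2$, whereas full rank is $d^2$.

Call $y\in\mathbb M$ *flat* if $yy^\top=I_d/d$. A flat matrix has norm one. A uniformly random flat matrix satisfies $\mathbb E_y\langle y,X\rangle^2=\|X\|^2/n$ for all $X$.

### C. Tiled Aggregation

The same count suggests an algorithm. For $R\subseteq[d]$, let $W_R$ be $W$ with the rows outside $R$ set to zero. A client can spend half of its rank on loading $W_R$ and the other half on reading rows $R'$ of the gradient. It then covers the tile $R\times R'$ of $[d]^2$.

**Algorithm 1** (exact gradient of a quadratic at a full-rank $W$).

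1. Let $s_i$ be the largest power of two not exceeding $r_i/2$. Partition $[d]^2$ into tiles, giving client $i$ at most $\lceil64d^2/\sum_jr_j^2\rceil$ tiles with sides at most $s_i$.
2. For the tile $R\times R'$, let $B$ consist of the columns of $I_d$ indexed by $R\cup R'$, padded with zeros. Put $A=B^\top W_R$, so that $BA=W_R$. The reply $B^\top\nabla f(W_R)$ contains rows $R'$ of $\nabla f(W_R)$.
3. Return $\nabla f(0)+\sum_{R\times R'}\big(\nabla f(W_R)-\nabla f(0)\big)_{R'}$.

One initial pass with $W=0$ supplies $\nabla f(0)$.

## V. Complexity Analysis

**Assumption 1.** All clients have the same loss $f(W)=\frac12\langle W,\mathcal HW\rangle-\langle b,W\rangle$. Here $\|b\|=1$, and $\mathcal H$ is self-adjoint with spectrum in $[1/\kappa,1]$. We write $\mathcal Q_\kappa$ for this class.

**Assumption 2** (precision $\omega$). The entries of all factors $B,A$ are integer multiples of $2^{-\omega}$ of magnitude at most $2^\omega$, where $\omega$ is a positive integer. Replies and server computations remain exact.

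Assumption 1 is a special case of Assumptions 1–3 of [5], with $L=1$, no noise and no data heterogeneity. Assumption 2 holds in floating-point arithmetic, and among the lower bounds only Theorem 2 uses it.

A method is *$\epsilon$-accurate* if $\Pr(\|\nabla f(\hat W)\|\le\epsilon)\ge1/2$ for every $f\in\mathcal Q_\kappa$. All our lower bounds use one fixed $b$, which the method may know.

**Theorem 1.** *Let $n\ge10^4$ and $T\le d^2/(16\sum_ir_i^2)$. For every frozen-base method with $T$ steps there is $f\in\mathcal Q_2$ such that $\|\nabla f(\hat W)\|\ge1/100$ with probability at least $9/10$.*

**Remark 1.** Let $\hat W$ be a uniformly random server iterate. Then the average expected squared gradient norm is at least $9\cdot10^{-5}$, although $f(0)-\min f\le1$. Since $d$ is arbitrary, no frozen-base method can achieve the rate stated in [5] with uniformly bounded truncation errors.

Theorem 1 leaves open whether its cost could be paid once and then amortized, giving a total such as $\Lambda_2+\Lambda_1\sqrt\kappa\log(1/\epsilon)$. Our main result excludes this. In the next two theorems, $c,C>0$ are absolute constants, $\kappa\ge C$ and $0<\epsilon\le\kappa^{-2}$.

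**Theorem 2** (frozen base). *Suppose that*
$$n\ge C\,NT_2\,\epsilon^{-3}+C\,(NT_2)^2(\omega+\log n).\tag{2}$$
*Then every $\epsilon$-accurate frozen-base method of precision $\omega$ takes at least $c\,\Lambda_2\sqrt\kappa\log(1/\epsilon)$ steps.*

**Theorem 3** (merging). *Suppose that $n\ge C\,NT_1\,\epsilon^{-3}$. Then every $\epsilon$-accurate merging method takes at least $c\,\Lambda_1\sqrt\kappa\log(1/\epsilon)$ steps.*

**Remark 2.** Condition (2) asks for a dimension roughly quadratic in the number of calls, as does the full-gradient bound of [13]. Fix $N,\kappa,\epsilon$ and let $\omega=\mathcal O(\log n)$. Then (2) holds for all ranks once $k$ is large enough. For large square layers it holds when the root mean square rank exceeds a constant times $d^{1/2}(\log d)^{1/4}$. Theorem 3 applies to large square layers at all ranks.

**Theorem 4** (matching upper bounds). *Let $\kappa>1$, $0<\epsilon<1$ and $t_*=\lceil\frac12\sqrt\kappa\log(4/\epsilon)\rceil$. If all $r_i\ge2$, there is a deterministic $\epsilon$-accurate frozen-base method of precision $\mathcal O(\log(n\kappa/\epsilon))$ with $\lceil64d^2/\sum_ir_i^2\rceil\,t_*$ steps. For all ranks, there is a deterministic $\epsilon$-accurate merging method with $\lceil d/\sum_ir_i\rceil\,t_*$ steps.*

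**Remark 3.** Rank-one clients alone cannot succeed on a frozen base when $d\ge2$. The losses $\frac38\|W\|^2\pm\frac14(W_{11}W_{22}-W_{12}W_{21})-W_{11}$ lie in $\mathcal Q_2$ and have different minimizers. They agree on all matrices of rank at most one, so their replies agree.

When clients hold different data, they can no longer share the work.

**Corollary 1.** *Let $f=\sum_ip_if_i$ with positive weights summing to one and $\|\nabla f(0)\|=1$. Suppose each $f_i$ is quadratic with Hessian spectrum in $[1/\kappa,1]$, and client $i$ evaluates only $f_i$. If all $r_i\ge2$, then $\lceil64d^2/\min_ir_i^2\rceil\,t_*$ frozen-base steps suffice. Conversely,*
$$c\,(d/r_i)^2\sqrt{p_i\kappa}\,\log(1/\epsilon)$$
*steps are necessary whenever the hypotheses of Theorem 2 hold for one client of rank $r_i$ and condition number $\kappa_i=1+p_i(\kappa-1)$.*

## VI. Rank Configurations

The choice of ranks is left as future work in [5]. Its four ten-client configurations all have $\sum_ir_i=160$, and its adapted layers have $d=k=4096$. Table II evaluates our formulas for one such layer. The entries are worst-case quantities, not measurements.

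**Table II. Bounds for the rank configurations of [5].**

| Configuration | $\sum_ir_i^2$ | $\Lambda_1$ | $\Lambda_2$ | Steps ruled out by Theorem 1 |
|---|---|---|---|---|
| Homogeneous | 2560 | 25.6 | 6554 | 409 |
| Moderate | 3072 | 25.6 | 5461 | 341 |
| High | 5824 | 25.6 | 2881 | 180 |
| Extremely high | 8320 | 25.6 | 2016 | 126 |

With merging and shared data, the division of a rank budget does not affect the order of the complexity. With a frozen base and shared data, concentrating the budget helps, by a factor of order up to $N$. With different data and fixed weights, Corollary 1 shows that the smallest rank decides.

## VII. Conclusion

A full-rank server can remove truncation drift on quadratics, but it cannot replace merging. The optimal overhead relative to full gradients is $\Lambda_2$ on a frozen base and $\Lambda_1$ with merging.

These are worst-case statements about finding a full-rank minimizer through the oracle (1), and structured Hessians may be easier. We have not optimized the constants. It remains open whether Theorem 2 holds without Assumption 2, or for square layers with ranks far below $\sqrt d$. In those cases Theorems 1 and 3 still apply. Corollary 1 also leaves a gap in the dependence on the weights.

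## VIII. Proof of Theorem 1

Fix a flat $b$, draw $\mathcal Z$ from the GOE, and put $\mathcal H=\frac34(I-\mathcal Z/10)$. If $\|\mathcal Z\|_{\rm op}\le3$, then $f\in\mathcal Q_2$. Condition on the seed.

Write $Y\odot X=\frac12(Y\otimes X+X\otimes Y)$. The reply to call $t$, including the loss value, is determined by the functionals $\langle\mathcal Z,Y\odot X_t\rangle$ with $Y\in\mathcal T_t$. Let $\mathcal O$ be the span of these tensors over all calls. Every element of $\mathcal O$ has the form $\sum_tY_t\odot X_t$, so it has rank at most $4T\sum_ir_i^2\le d^2/4$.

For flat $y$, the tensor $y\odot b$ has squared norm at least $1/2$ and singular values at most $1/d$. By the Eckart–Young theorem,
$$\operatorname{dist}(y\odot b,\mathcal O)^2\ge\tfrac12-\tfrac14=\tfrac14 .$$
Condition on all the observations and put $\tilde{\mathcal Z}=P_{\mathcal O}^\perp\mathcal Z$. By (G1),
$$\mathbb E\|\tilde{\mathcal Z}b\|^2=n\,\mathbb E_y\Big[\tfrac2n\operatorname{dist}(y\odot b,\mathcal O)^2\Big]\ge\tfrac12 .$$
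The same formula gives $\mathbb E\|\tilde{\mathcal Z}z\|^2\le(1+1/n)\|z\|^2$ for every $z$ determined by the observations.

Write $x=\frac34\hat W=b+z$, so that $\nabla f(\hat W)=z-\mathcal Zx/10$. There are two cases.

- If $\|z\|>1/2$ and $\|\mathcal Z\|_{\rm op}\le3$, the gradient norm is at least $0.7\|z\|-0.3>0.05$.
- If $\|z\|\le1/2$, let $F=\|10z-\mathcal Zx\|$. Conditionally,
$$\mathbb EF^2\ge\mathbb E\|\tilde{\mathcal Z}x\|^2\ge\Big(\sqrt{1/2}-\tfrac12\sqrt{1+1/n}\Big)^2>0.042 .$$
Since $F$ is $\frac32$-Lipschitz in $\tilde{\mathcal Z}$, its variance is at most $4.5/n$. Hence $\mathbb EF>0.2$, and Chebyshev's inequality gives $\Pr(F<0.1)\le0.045$.

By (G4), with probability above $0.9$ we have both $f\in\mathcal Q_2$ and $\|\nabla f(\hat W)\|\ge1/100$. This holds for every seed, so Fubini's theorem yields a fixed $f$ as claimed. ∎

## IX. Proofs of Theorems 2 and 3

Let $\nu=2$ for a frozen base and $\nu=1$ for merging. We may assume $T\le T_\nu$. Below, $C'$ denotes absolute constants that do not depend on $C$. Put
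$$\delta=\tfrac1{100},\qquad h=\sqrt{8/\kappa},\qquad\lambda=1-h,\qquad\mathcal H=\tfrac14\big((1+\lambda^2)I-\lambda\mathcal Z\big),$$
where $\mathcal Z$ is drawn from the GOE, and fix any unit $b$. If $\|\mathcal Z\|_{\rm op}\le2+h^2/2$, then $f\in\mathcal Q_\kappa$. By (G4), this fails with probability at most $2e^{-4n/\kappa^2}$. Lemmas 1 and 3 are conditional on the seed.

Number the calls $t=1,\dots,NT$ in step order. Call $t$ has evaluation point $X_t$, subspace $\mathcal T_t$ and client rank $r(t)$. Put $M=NT+1$ and $X_M=\hat W$. Then $M\le2NT_\nu$ and $2M<n$.

Define orthonormal $q_1,\dots,q_M$ by applying Gram–Schmidt to matrices $X_1',\dots,X_M'$. Here $X_t'=X_t$ if $X_t\notin\operatorname{span}(q_1,\dots,q_{t-1})$. Otherwise $X_t'$ is the first standard basis matrix outside that span. Let $P_t$ be the projection onto $\operatorname{span}(q_1,\dots,q_t)$, and let $Q$ be the $n\times M$ matrix with columns $q_t$.

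Lemma 1 replaces $\mathcal Z$ by a shift plus its adjoint. Lemmas 2 and 3 show that the calls within about $\Lambda_\nu/100$ consecutive steps cannot produce a new direction that the shift nearly fixes. Lemma 4 shows that such a group of steps then makes no more progress than a constant number of accelerated gradient steps.

**Lemma 1.** *On an enlarged probability space there are independent $g_1,\dots,g_M\sim\mathcal N(0,I/n)$ such that $X_t$ and $q_t$ are functions of $g_1,\dots,g_{t-1}$, and*
$$\mathcal Zq_t=P_t^\perp g_t+\sqrt2\,\langle g_t,q_t\rangle q_t+\sum_{s<t}\langle g_s,q_t\rangle q_s.\tag{3}$$
*There are also orthonormal $e_1,\dots,e_M$ with $e_t\perp b,q_1,\dots,q_t$ that satisfy the following. Let $G$ and $E$ have columns $g_t$ and $e_t$, and put $S=EQ^\top$. Then*
$$\eta:=\max\big\{\|G-E\|_{\rm op},\ \|(\mathcal Z-S-S^\top)Q\|_{\rm op}\big\}\quad\text{satisfies}\quad\mathbb E\eta\le C'\sqrt{M/n}.$$

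*Proof.* The vectors $\mathcal Zq_1,\dots,\mathcal Zq_{t-1}$ determine all earlier replies, and hence $X_t$ and $q_t$. By (G1), conditioning on them leaves the law of the compression of $\mathcal Z$ to the range of $P_{t-1}^\perp$ unchanged. Take a fresh $\xi_t\sim\mathcal N(0,I/n)$ and set
$$g_t=P_t^\perp\mathcal Zq_t+2^{-1/2}\langle q_t,\mathcal Zq_t\rangle q_t+P_{t-1}\xi_t .$$
Given the past, $g_t\sim\mathcal N(0,I/n)$. For $s<t$, symmetry gives $\langle q_s,\mathcal Zq_t\rangle=\langle g_s,q_t\rangle$. This proves (3), and (3) gives the stated dependence by induction.

Recursively choose nested subspaces $V_t$ of dimension $2t$ that contain $b,q_1,\dots,q_t,e_1,\dots,e_{t-1}$. Choose nested orthonormal bases for them, with all choices at time $t$ depending only on $g_1,\dots,g_{t-1}$. Put $\chi_t=\|P_{V_t}^\perp g_t\|$ and $e_t=P_{V_t}^\perp g_t/\chi_t$. Then
$$g_t-e_t=P_{V_t}g_t+(\chi_t-1)e_t .$$
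In the chosen basis, the columns $P_{V_t}g_t$ form a $2M\times M$ matrix with independent $\mathcal N(0,1/n)$ entries in a fixed pattern and zeros elsewhere. Moreover,
$$\max_t|\chi_t-1|\le\max_t|\chi_t^2-1|\le\frac{2M}n+\Big(\sum_t(\chi_t^2-\mathbb E\chi_t^2)^2\Big)^{1/2},$$
and each $\chi_t^2$ has variance at most $2/n$. With (G2), this gives $\mathbb E\|G-E\|_{\rm op}\le C'\sqrt{M/n}$.

Let $U$ be the upper triangular part of $Q^\top G$, including the diagonal. The entries in this part are independent $\mathcal N(0,1/n)$, so $\mathbb E\|U\|_{\rm op}\le2\sqrt{M/n}$. Equation (3) gives
$$(\mathcal Z-S-S^\top)Q=(G-E)+Q(G-E)^\top Q+Q\big(\sqrt2\operatorname{diag}U-U-U^\top\big),$$
which completes the proof. ∎

**Lemma 2.** *Let $y$ be flat, let $\Theta\in\mathbb M\otimes\mathbb M$ be fixed, and let $g\sim\mathcal N(0,I/n)$. The probability that $g\otimes y+\Theta$ lies within $8\delta$ of a tensor of rank at most $d^2/50$ is at most $e^{-n/100}$.*

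*Proof.* Suppose the event holds for two independent copies $g,g'$, and put $z=g-g'\sim\mathcal N(0,2I/n)$. Then $z\otimes y$ lies within $0.16$ of a tensor of rank at most $d^2/25$. By Cauchy–Schwarz, its largest $\lfloor d^2/25\rfloor$ singular values sum to at most $d\|z\|/5$. By Eckart–Young and Cauchy–Schwarz, the others sum to at most $0.16\,d$. All of them sum to $\sqrt d\,\|z\|_*$, so
$$F(z):=\|z\|_*/\sqrt d-\|z\|/5\le0.16 .$$

The singular values of $z$ satisfy $\mathbb E\sum_j\sigma_j^2=2$ and $\mathbb E\sum_j\sigma_j^4=4(d+k+1)/n\le12/d$. Hölder's inequality gives $2\le(\mathbb E\|z\|_*)^{2/3}(12/d)^{1/3}$. Hence $\mathbb EF\ge\sqrt{2/3}-\sqrt2/5>0.53$.

The function $F$ is $1.2$-Lipschitz, so (G3) gives $\Pr(F\le0.16)\le e^{-0.37^2n/5.76}\le e^{-n/50}$. Taking the square root proves the claim. ∎

Divide the $T$ steps into consecutive *epochs* of $\tau$ steps, the last possibly shorter, where
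$$\tau=1+\Big\lfloor\frac{d^\nu}{100\sum_ir_i^\nu}\Big\rfloor\ge\frac{\Lambda_\nu}{100}.$$
Identify an epoch with its set $I$ of calls, and let $I^\circ$ consist of the calls outside its last step. Then
$$\sum_{t\in I^\circ}r(t)^\nu\le d^\nu/100.\tag{4}$$
Let $Q_I$ and $G_I$ be the submatrices with columns in $I$.

**Lemma 3.** *For each epoch $I$, with probability at least $1-C'\sqrt{M/n}$,*
$$\alpha:=\max_{a\in\mathbb R^I,\ \|a\|=1}\langle Q_Ia,G_Ia\rangle\le1-\delta^2 .$$

*Proof.* Condition on all $g_s$ with $s<\min I$, which we call the past. Then $G_I$ is an isotropic Gaussian element of $\mathbb R^I\otimes\mathbb M$.

*Step 1: what the epoch observes.* For $t\in I$, put $a_t=Q_I^\top X_t$. This vector is supported on the indices $s\le t$. By (3), the difference $\mathcal ZX_t-G_Ia_t$ is determined by the past, by $X_t,q_1,\dots,q_t$, and by the numbers $\langle g_s,q_{s'}\rangle$ with $s,s'\le t$.

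We can therefore generate every $X_t,\mathcal T_t,q_t$ with $t\in I$ by adaptive linear observations of $G_I$. At call $t$ we observe those numbers. If $t\in I^\circ$, we also observe $\langle G_Ia_t,Y\rangle$ for $Y\in\mathcal T_t$, which determines the reply. Replies from the last step are not needed. The observed subspace is $\mathcal O'=\mathcal O+\mathcal O_0$, where
$$\mathcal O=\sum_{t\in I^\circ}a_t\otimes\mathcal T_t,\qquad\mathcal O_0=\mathbb R^I\otimes\operatorname{span}(q_s:s\le\max I).$$

The observations determine $Q_I^\top G_I$, and hence $\alpha$ and a measurably chosen maximizer $a$. For a subspace $\mathcal V$, define
$$\beta(\mathcal V)=\tfrac1n\operatorname{tr}\big(P_{\mathcal V}(aa^\top\otimes\mathrm{id})\big)=\mathbb E_y\|P_{\mathcal V}(a\otimes y)\|^2,$$
where $y$ is a uniformly random flat matrix. Adding one dimension to $\mathcal V$ increases $\beta$ by at most $1/n$.

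Given the observations, the mean of $G_Ia$ has inner product $\alpha$ with the unit vector $Q_Ia$. By (G1), its total variance is $1-\beta(\mathcal O')$. Thus
$$\alpha^2-\beta(\mathcal O')\le\mathbb E\big[\|G_I\|_{\rm op}^2-1\ \big|\ \text{observations}\big].$$
By (G2) and (G3), $\mathbb E(\|G_I\|_{\rm op}^2-1)_+\le C'\sqrt{M/n}$. Markov's inequality shows that, except with probability $C'\sqrt{M/n}$,
$$\alpha^2\le\beta(\mathcal O')+\delta^2\qquad\text{and}\qquad\|G_I\|_{\rm op}^2\le1+\delta^2.\tag{5}$$

*Step 2: merging.* We have $\beta(\mathcal O_0)\le M/n$, and (4) gives $\dim\mathcal O\le2kd/100=n/50$. So (5) yields $\alpha^2\le M/n+1/50+\delta^2$, which proves the lemma for $\nu=1$.

*Step 3: frozen base.* Suppose that (5) holds and $\alpha>1-\delta^2$. Condition (2) gives $\dim\mathcal O_0\le M^2\le\delta^2n$, so $\beta(\mathcal O)\ge1-4\delta^2$. Hence some flat $y$ has $\operatorname{dist}(a\otimes y,\mathcal O)\le2\delta$. Also,
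$$\|Q_Ia-G_Ia\|^2\le2-2\alpha+\delta^2\le3\delta^2 .$$

Fix in advance a $\delta$-net of the unit sphere of $\mathbb R^I$ with at most $201^M$ points, and let $a'$ be a net point nearest to $a$. Then
$$\|Q_Ia'-G_Ia'\|\le5\delta,\tag{6}$$
and there are a flat $y$ and matrices $Y_t$ with
$$\Big\|a'\otimes y-\sum_{t\in I^\circ}a_t\otimes Y_t\Big\|\le3\delta,\qquad\operatorname{rank}Y_t\le2r(t).\tag{7}$$

There are too many choices of $(y,(Y_t))$ for a union bound. However, (7) depends on the run only through $a'$ and the vectors $a_t$, and we may use *any* solution of it.

Let $\Gamma$ be the Gram matrix of all $X_t,X_t'$ with $t\le\max I$. It determines all the coordinates $\langle X_t,q_s\rangle$ with $s,t\le\max I$, and in particular the $a_t$. By Assumption 2, its entries are multiples of $2^{-4\omega}$ of magnitude at most $n^22^{4\omega}$. The number of possible pairs $(\Gamma,a')$ is therefore at most
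$$(3n^22^{8\omega})^{4M^2}\cdot201^M\le e^{n/200},\tag{8}$$
where the inequality follows from (2).

For each pair for which (7) is solvable, fix one solution $(y,(Y_t))$ before drawing $G_I$. Define
$$Z_t=\sum_{s<\min I}\langle X_t,q_s\rangle q_s,\qquad\Theta=\sum_{t\in I^\circ}Z_t\otimes Y_t .$$
Both $y$ and $\Theta$ are determined by the pair and the past.

Now take the pair produced by the run, together with its fixed solution. Apply the isometry $Q_I\otimes\mathrm{id}$ to (7). Using $Q_Ia_t=X_t-Z_t$ and (6), we obtain
$$\Big\|(G_Ia')\otimes y+\Theta-\sum_{t\in I^\circ}X_t\otimes Y_t\Big\|\le8\delta .$$
Because the base is frozen, $\operatorname{rank}X_t\le r(t)$. By (4), the last sum has rank at most $d^2/50$.

So the event of Lemma 2 occurs for at least one pair, with $g=G_Ia'$. For each fixed pair, $G_Ia'\sim\mathcal N(0,I/n)$ and $y,\Theta$ are fixed. By Lemma 2 and (8), the union of these events has probability at most $e^{-n/200}\le C'\sqrt{M/n}$. ∎

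Append $\{M\}$ as a final epoch, and list all the epochs as $I_1,\dots,I_J$. Then $J\le T/\tau+2$. Let $\Pi_j$ be the projection onto $\operatorname{span}(q_t:t\in I_j)$. The next lemma is deterministic.

**Lemma 4.** *Let $D\ge1$ and $13D^2h\le1/2$. Suppose that $\langle u,Su\rangle\le(1-1/D)\|u\|^2$ for every $j$ and every $u$ in the range of $\Pi_j$. Then every $x$ in the range of $Q$ satisfies*
$$\|b-x+\lambda Sx\|\ge h\,e^{-13D^2hJ}.$$

*Proof.* Put $v=b-x+\lambda Sx$, $u_j=\Pi_jx$ and $w_j=\Pi_jv$. Define
$$b_j=b+\lambda S(u_1+\dots+u_j),\qquad\rho_j=(I-\Pi_1-\dots-\Pi_j)\,b_j .$$
Then $\rho_0=b$, and $\rho_J$ is an orthogonal projection of $v$.

By Lemma 1, $Su_j$ has norm $\|u_j\|$. It is orthogonal to $b_{j-1}$ and to the ranges of $\Pi_1,\dots,\Pi_{j-1}$. Consequently $\Pi_jb_j=\Pi_jb_J=u_j+w_j$, and
$$\rho_{j-1}+\lambda Su_j=\rho_j+(u_j+w_j).\tag{9}$$
Each side of (9) is a sum of two orthogonal terms.

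Taking the inner product of (9) with $u_j$ and using the hypothesis gives
$$\|u_j\|\le D\big(\|\rho_{j-1}\|+\|w_j\|\big).$$
Taking squared norms in (9) gives
$$\|\rho_j\|^2\ge\|\rho_{j-1}\|^2-2h\|u_j\|^2-2\|u_j\|\|w_j\|-\|w_j\|^2 .$$
Thus, whenever $\|w_j\|\le h\|\rho_{j-1}\|$, we have $\|u_j\|\le2D\|\rho_{j-1}\|$ and
$$\|\rho_j\|\ge\sqrt{1-13D^2h}\,\|\rho_{j-1}\|\ge e^{-13D^2h}\|\rho_{j-1}\| .$$
If this happens for all $j$, then $\|v\|\ge\|\rho_J\|\ge e^{-13D^2hJ}$. Otherwise, at the first exception, $\|v\|\ge\|w_j\|>h\|\rho_{j-1}\|\ge he^{-13D^2hJ}$. ∎

*Proof of Theorems 2 and 3.* Since $T\le T_\nu$, we have $J\le C'\kappa/\epsilon$. Consider the event that $\eta\le\epsilon/\kappa$ and that the conclusion of Lemma 3 holds for $I_1,\dots,I_{J-1}$. By Lemmas 1 and 3, it fails with probability at most
$$C'(\kappa/\epsilon)\sqrt{M/n}\le C'\sqrt{M\epsilon^{-3}/n}\le1/4,$$
provided $C$ is large.

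Since the method is $\epsilon$-accurate, with probability above $1/3$ we have both $f\in\mathcal Q_\kappa$ and $\|\nabla f(\hat W)\|\le\epsilon$. Fix an outcome in which all these events hold.

For large $C$ we have $\eta\le\delta^2/2$, so the hypotheses of Lemma 4 hold with $D=2/\delta^2$. For the final epoch this uses $\langle q_M,e_M\rangle=0$.

Put $x=\hat W/4$. It lies in the range of $Q$, and $\|x\|\le\kappa(1+\epsilon)/4\le\kappa$. Since $S^\top b=0$ and $S^\top Sx=x$,
$$(I-\lambda S^\top)(b-x+\lambda Sx)=-\nabla f(\hat W)+\lambda(S+S^\top-\mathcal Z)x .$$
The right side has norm at most $2\epsilon$. As $\|S\|_{\rm op}\le1$, the left side has norm at least $h\|b-x+\lambda Sx\|$. Lemma 4 now gives
$$e^{-13D^2hJ}\le2\epsilon/h^2=\kappa\epsilon/4\le\sqrt\epsilon .$$
Hence $J\ge\log(1/\epsilon)/(26D^2h)$, which is at least $4$ for large $C$. Therefore
$$T\ge\tau(J-2)\ge\tau J/2\ge c\,\Lambda_\nu\sqrt\kappa\log(1/\epsilon).\qquad∎$$

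## X. Proofs of Theorem 4 and Corollary 1

**Lemma 5.** *The partition in Algorithm 1 exists, and the algorithm returns $\nabla f(W)$.*

*Proof.* Let $\bar d<2d$ be the least power of two that is at least $d$. Take $\lceil64d^2/\sum_jr_j^2\rceil$ squares of side $s_i$ for each $i$. Since $s_i>r_i/4$, their total area exceeds $\bar d^{\,2}$.

Place them in $[\bar d]^2$ in order of decreasing size, at dyadically aligned positions. The uncovered region is always a union of aligned squares of the current size, so placement can continue until $[\bar d]^2$ is covered. Intersect the tiles with $[d]^2$.

For each row $j$, the sets $R$ of the tiles with $j\in R'$ partition $[d]$. Hence $\sum_{R\times R'}(\mathcal HW_R)_{R'}=\mathcal HW$. ∎

*Proof of Theorem 4.* Algorithm 1 computes a full gradient on a frozen base. With merging, take base $W$, $A=0$, and $B$ made of columns of $I_d$. This computes a full gradient in $\lceil d/\sum_ir_i\rceil$ steps. It remains to show that $t_*$ gradients at finite-precision points suffice.

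We use the classical Chebyshev iteration. Let $\mathsf T_t$ and $\mathsf U_t$ be the Chebyshev polynomials of the first and second kinds. Put $\zeta=\frac{\kappa+1}{\kappa-1}$ and $\gamma_t=\mathsf T_t(\zeta)\ge\frac12e^{2t/\sqrt\kappa}$. Set $W_0=0$, $W_1=\frac{2\kappa}{\kappa+1}b$, and
$$\gamma_{t+1}W_{t+1}=2\gamma_t\Big(\zeta W_t-\tfrac{2\kappa}{\kappa-1}\nabla f(W_t)\Big)-\gamma_{t-1}W_{t-1}.$$
Round each new iterate $W_s$ to multiples of $2^{-\omega}$. This adds an error $\xi_s$ with $\|\xi_s\|\le\sqrt n\,2^{-\omega}$.

The operator $\mathcal K=\zeta I-\frac{2\kappa}{\kappa-1}\mathcal H$ has spectrum in $[-1,1]$. Solving the recurrence gives
$$\gamma_t\nabla f(W_t)=-\mathsf T_t(\mathcal K)b+\sum_{s=1}^t\gamma_s\,\mathsf U_{t-s}(\mathcal K)\,\mathcal H\xi_s .$$
The $\gamma_s$ increase, and on $[-1,1]$ we have $|\mathsf T_t|\le1$ and $|\mathsf U_j|\le j+1$. Hence
$$\|\nabla f(W_t)\|\le1/\gamma_t+t^2\sqrt n\,2^{-\omega}.$$
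Choose the least $\omega$ with $2^\omega\ge\max\{2t_*^2\sqrt n/\epsilon,\ 3\kappa\}$. Then $\|\nabla f(W_{t_*})\|\le\epsilon$, and all iterates have norm at most $3\kappa$. The factors in Algorithm 1 contain only zeros, ones and entries of the iterates, so Assumption 2 holds. ∎

*Proof of Corollary 1.* For the upper bound, each client runs Algorithm 1 alone on its own loss. The server averages the resulting gradients with weights $p_i$ and applies the iteration above.

For the lower bound, let $\tilde f\in\mathcal Q_{\kappa_i}$ have Hessian $\mathcal H$ and the known linear term $b$. Set $f_j(W)=\|W\|^2/(2\kappa)$ for $j\ne i$, and define $f_i$ by requiring
$$f(W)=\frac{\kappa_i}{2\kappa}\langle W,\mathcal HW\rangle-\langle b,W\rangle .$$
The Hessian of $f_i$ is $(\kappa_i\mathcal H-(1-p_i)I)/(p_i\kappa)$, whose spectrum lies in $[1/\kappa,1]$. One rank-$r_i$ call to $\tilde f$, with the factors of client $i$, simulates a whole step. Moreover, $\nabla f(\hat W)=\nabla\tilde f(\kappa_i\hat W/\kappa)$. Theorem 2 with $N=1$, together with $\kappa_i\ge p_i\kappa$, gives the claim. ∎
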